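# Differential Entropy Estimation under Gaussian Noise: Exact Constants and Sharp Tail Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of $h(S+Z)$ from $n$ samples of a $d$-dimensional vector $S$, where $Z$ is isotropic Gaussian noise of known variance $\sigma^2$. For bounded or subgaussian $S$, the plug-in estimator is known to have absolute-error risk $e^{O(d)}/\sqrt n$. We first determine the exact constant. Over distributions on $[-1,1]^d$, the minimax risk is asymptotic to $(d\mathsf C_\sigma+\vartheta)/\sqrt{2\pi n}$, where $\mathsf C_\sigma$ is the capacity of the peak-constrained Gaussian channel and $|\vartheta|<3/2$. The plug-in estimator attains it, so the true constant is linear in the dimension. We then drop all tail assumptions and characterize the distributions for which this estimator converges at the parametric rate. Finally, under a bound on the $p$-th moment, we find the minimax risk jointly in $n$, $d$ and $\sigma$, up to dimension-free factors. For fixed $d$ and $\sigma$ it is of order $(n\log n)^{-p/(p+d)}+n^{-1/2}$.**

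## I. Introduction

Differential entropy is hard to estimate in high dimensions. Over Lipschitz classes of smoothness $s\le2$, the minimax risk from $n$ independent and identically distributed (i.i.d.) samples is of order $(n\log n)^{-s/(s+d)}+n^{-1/2}$ [2]. Goldfeld, Greenewald, Polyanskiy and Wu [1] observed that the hidden layers of a noisy deep neural network (DNN) pose an easier problem. Such a layer has the form $T=S+Z$, where $S\sim P$ can be sampled and $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$ is independent noise with known density $\varphi$. They estimated $h(T)=h(P*\varphi)$ by the plug-in, or sample propagation (SP), estimator

$$\hat h_{\mathsf{SP}}\triangleq h(\hat P_{S^n}*\varphi),\qquad \hat P_{S^n}\triangleq\frac1n\sum_{i=1}^n\delta_{S_i}.\tag{1}$$

For $P$ supported on $[-1,1]^d$, their main theorem bounds its risk by $O_{\sigma,d}\big((\log n)^{1+d/4}/\sqrt n\big)$.

The closest later work is by Goldfeld, Greenewald, Niles-Weed and Polyanskiy [3]. They removed the logarithms, obtaining $e^{O(d)}/\sqrt n$ for bounded and subgaussian inputs, and gave a sample complexity lower bound exponential in $d$. An estimator based on entropic optimal transport was analyzed for subgaussian inputs in [4], and nearly low-dimensional inputs were treated in [5]. For compactly supported $P$, a central limit theorem based on samples of $T$ appears in [6]. To our knowledge, these works leave open the constant in front of $1/\sqrt n$, the set of distributions for which this rate holds, and the best rate under heavy tails. We resolve all three questions.

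Our first result is that the SP estimator is asymptotically minimax on the cube, including the constant. When $d$ is large or $\sigma$ is small, and $n$ is large enough, its risk and the minimax risk both equal

$$(1+o(1))\frac{d\,\mathsf C_\sigma}{\sqrt{2\pi n}}.\tag{2}$$

The exponential dependence on $d$ enters only through a term of order $1/n$.

Second, we show that the SP estimator has risk $O(1/\sqrt n)$ at a given $P$ if and only if the $j$-th heaviest unit cube has mass $O(j^{-2})$. Goldfeld and Kato [7] answered the analogous question for the total variation between $\hat P_{S^n}*\varphi$ and $P*\varphi$, where $2d+\epsilon$ moments suffice. For entropy, $d$ moments suffice. Related results for discrete entropy are the rates under power-law tails in [8] and the sufficient conditions for normality in [9].

Third, we determine the minimax risk under a $p$-th moment constraint. For $p<d$ the SP estimator is suboptimal, and extrapolating it in the sample size replaces $n$ by $n\log n$. This gain is familiar from discrete entropy estimation [10]–[12]. The exponent $p/(p+d)$ also arises in score estimation for Gaussian mixtures [13].

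**Notations:** Logarithms are natural, and $\log_+$, $\log_-$ are their positive and negative parts. We write $\|x\|$ for the Euclidean norm and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. Relative entropy is $\mathsf D$, Shannon entropy is $H$, and binary entropy is $H_b$. We set $\varphi_s=\varphi(\cdot-s)$. The relation $a\sim b$ between sequences means $a/b\to1$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants. Unless stated otherwise, these depend only on the moment order $p$ and on an arbitrary fixed upper bound $\sigma_0$ for $\sigma$.

## II. Results on the Exact Risk and the Role of the Tails

### A. Preliminary Definitions

For a class $\mathcal F$ of distributions on $\mathbb R^d$, define

$$\mathcal R_n^\star(\mathcal F)\triangleq\inf_{\hat h}\sup_{P\in\mathcal F}\mathbb E\big|\hat h-h(P*\varphi)\big|,\qquad \mathcal R_n^{\mathsf{SP}}(\mathcal F)\triangleq\sup_{P\in\mathcal F}\mathbb E\big|\hat h_{\mathsf{SP}}-h(P*\varphi)\big|,\tag{3}$$

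where $\hat h$ ranges over all estimators based on $S^n$ and $\sigma$. As in [1], $\mathcal F_d$ consists of all distributions on $[-1,1]^d$. Let $I(P)\triangleq h(P*\varphi)-h(\varphi)$ be the mutual information between $S$ and $T$, and put

$$f_P(s)\triangleq\mathsf D(\varphi_s\|P*\varphi),\qquad v(P)\triangleq\sqrt{\mathrm{Var}_P\,f_P(S)},\qquad v(\mathcal F)\triangleq\sup_{P\in\mathcal F}v(P).\tag{4}$$

The scalar peak-constrained capacity is $\mathsf C_\sigma\triangleq\max_{P\in\mathcal F_1}I(P)$. Smith [14] showed that a maximizer $P_1^*$ exists and satisfies $f_{P_1^*}\le\mathsf C_\sigma$ on $[-1,1]$. The entropy power inequality and the Gaussian maximum-entropy bound give

$$\tfrac12\log\Big(1+\frac2{\pi e\sigma^2}\Big)\le\mathsf C_\sigma\le\tfrac12\log\Big(1+\frac1{\sigma^2}\Big).\tag{5}$$

### B. Exact Absolute-Error Risk

Let $N_{d,\sigma}\triangleq\big(1+\sqrt{2/\pi}/\sigma\big)^d$.

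**Theorem 1 (Exact Risk for Bounded Support)**

*1) For all $n,d\ge1$ and $\sigma>0$,*

$$\mathcal R_n^{\mathsf{SP}}(\mathcal F_d)\le\frac{v(\mathcal F_d)}{\sqrt n}+\log\Big(1+\frac{N_{d,\sigma}}n\Big),\tag{6}$$

*and*

$$d\mathsf C_\sigma-\log2\le2v(\mathcal F_d)\le d\mathsf C_\sigma+\frac4e.\tag{7}$$

*2) Let $n\to\infty$, with $d$ and $\sigma\le\sigma_0$ either fixed or varying so that $N_{d,\sigma}^2/n\to0$. Then*

$$\mathcal R_n^\star(\mathcal F_d)\sim\mathcal R_n^{\mathsf{SP}}(\mathcal F_d)\sim\frac{2v(\mathcal F_d)}{\sqrt{2\pi n}}.\tag{8}$$

*If also $d\mathsf C_\sigma\to\infty$, both risks are given by (2).*

The proof is in Section III. We add three comments.

1) The coefficient of $1/\sqrt n$ in (6) is at most $\frac d4\log(1+\sigma^{-2})+1$. The corresponding coefficients in [1] and [3] are exponential in $d$.
2) The exponential sample complexity proved in [3] is carried by the second term of (6). We do not claim that the range of $n$ in Part 2 is the largest possible.
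3) For a noiseless channel with $k$ inputs, $v^2$ becomes the maximal varentropy, which is about $\frac14\log^2k$ [15]. Inequality (7) is a noisy counterpart, with capacity in place of $\log k$.

### C. Necessary and Sufficient Tail Conditions

For a distribution $P$ on $\mathbb R^d$, let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the masses of the cubes $k+[0,1)^d$, $k\in\mathbb Z^d$, in decreasing order.

**Theorem 2 (Characterization of the SP Rate)** *Fix $d$, $\sigma$ and any $P$ with $h(P*\varphi)<\infty$.*

*1) For each $\alpha\in(1,2]$,*

$$\mathbb E\big|\hat h_{\mathsf{SP}}-h(P*\varphi)\big|=O\big(n^{1/\alpha-1}\big)\quad\Longleftrightarrow\quad w_{(j)}=O(j^{-\alpha}).$$

*2) The law of $\sqrt n\big(\hat h_{\mathsf{SP}}-h(P*\varphi)\big)$ converges in 1-Wasserstein distance to a centered Gaussian if and only if $w_{(j)}=o(j^{-2})$. The limit then has variance $v(P)^2$, which may be zero.*

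The proof is in Section IV. The criteria involve neither $\sigma$ nor the locations of the cubes.

**Remark 1 (Moments)** *If $\mathbb E\|S\|^d<\infty$, then for large $j$ we have $jw_{(2j)}\le\sum_{i>j}w_{(i)}\le\mathbb P(\|S\|\ge j^{1/d}/4)=o(1/j)$. Thus $d$ moments imply both the parametric rate and asymptotic normality.*

### D. Minimax Risk under Moment Constraints

For $p>0$, let $\mathcal M_{p,d}\triangleq\{P:\mathbb E\|S\|^p\le d^{p/2}\}$. This class contains $\mathcal F_d$, and any other moment bound reduces to it by rescaling $S$ and $\sigma$. Set

$$\gamma\triangleq\frac p{p+d},\qquad\omega(m)\triangleq(\sigma^dm)^{-\gamma},\qquad\rho(m)\triangleq\log\big(1+\omega(m)\big).\tag{9}$$

The optimal estimator combines SP estimates from subsamples. Let $\bar h_k$ be the average of the SP estimator over the $n$ windows $(S_{i+1},\dots,S_{i+k})$, with indices taken modulo $n$. Let $K=\lceil\frac1{20}\log n\rceil$ and $m_0=\lfloor n/(2K)\rfloor$, and let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. The extrapolated SP (ESP) estimator is

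$$\hat h_{\mathsf{ESP}}\triangleq\sum_{j=1}^{2K-1}a_j\bar h_{jm_0},\qquad\text{where}\quad A(z)=\sum_ja_jz^j\triangleq z\Big(\frac{1-\mathsf T_K(z)}{K^2(1-z)}\Big)^2.\tag{10}$$

It does not depend on $p$. Extrapolation across sample sizes is a classical bias correction [16], [17]. The horizon $n\log n$ and the use of Chebyshev polynomials come from work on unseen species [18], [19].

**Theorem 3 (Risk for Bounded Moments)** *For all $n\ge3$, $d\ge1$ and $\sigma\le\sigma_0$,*

$$\mathcal R_n^\star(\mathcal M_{p,d})\asymp d\rho(n\log n)+\frac{d\mathsf C_\sigma}{\sqrt n},\tag{11}$$

$$\mathcal R_n^{\mathsf{SP}}(\mathcal M_{p,d})\asymp d\rho(n)+\frac{d\mathsf C_\sigma}{\sqrt n},\tag{12}$$

*with constants depending only on $p$ and $\sigma_0$. The rate (11) is attained by $\hat h_{\mathsf{ESP}}$. If $d$, $\sigma$ and $p\ge d$ are fixed, then*

$$\lim_{n\to\infty}\sqrt n\,\mathcal R_n^\star(\mathcal M_{p,d})=\sqrt{2/\pi}\;v(\mathcal M_{p,d})\in(0,\infty).\tag{13}$$

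*This constant is attained by $\hat h_{\mathsf{ESP}}$, and also by $\hat h_{\mathsf{SP}}$ when $p>d$.*

The proof is in Section V. In particular, the parametric rate is attainable over $\mathcal M_{p,d}$ exactly when $p\ge d$.

**Remark 2 (ReLU Networks)** *The Monte Carlo analysis in [1] models ReLU layers by a second-moment bound. Under this assumption alone, the minimax rate for fixed $d\ge3$ and $\sigma$ is $(n\log n)^{-2/(d+2)}$.*

## III. Proof of Theorem 1

We split the error into an i.i.d. average and a relative entropy. The average determines the constant, and an exponential moment bound ties its variance to capacity.

### A. Auxiliary Results

For $P$ with $I(P)<\infty$, write $q=P*\varphi$, $\hat q=\hat P_{S^n}*\varphi$, and

$$L\triangleq\frac{\varphi(T-S)}{q(T)},\qquad\Phi(m)\triangleq\mathbb E\log\Big(1+\frac Lm\Big),$$

$$W_n\triangleq\frac1n\sum_{i=1}^nf_P(S_i)-I(P),\qquad D_n\triangleq\mathsf D(\hat q\|q),\qquad B_n\triangleq\mathbb ED_n.$$

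Note that $\mathbb EW_n=0$ and $0\le f_P(S)\le\mathbb E[\log_+L\,|\,S]$.

The next lemma collects standard facts. The bound $B_n\le\Phi(n)$ comes from channel resolvability [20], and (17) involves Shtarkov's integral [21].

**Lemma 1 (Error Decomposition)** *If $\int f_P\,dP'<\infty$, then*

$$I(P')=\int f_P\,dP'-\mathsf D(P'*\varphi\|q).\tag{14}$$

*Furthermore,*

$$\hat h_{\mathsf{SP}}-h(q)=W_n-D_n,\tag{15}$$

$$B_n\le\mathbb E|\hat h_{\mathsf{SP}}-h(q)|\le\mathbb E|W_n|+B_n,\qquad B_n\le\Phi(n),\tag{16}$$

*and for every Borel set $\mathcal A$,*

$$\mathbb E\big[L\,\mathbb 1_{\{S\in\mathcal A\}}\big]\le\int\sup_{s\in\mathcal A}\varphi_s(y)\,dy.\tag{17}$$

*Proof:* Integrating $f_P(s)+h(\varphi)=-\int\varphi_s\log q$ against $P'$ gives (14). Taking $P'=\hat P_{S^n}$ gives (15), and hence the first part of (16). By symmetry, $B_n=\mathbb E\log(\hat q/q)(S_1+Z)$. Jensen's inequality in $S_2,\dots,S_n$ bounds this by $\mathbb E\log\frac{L+n-1}n\le\Phi(n)$. Finally, the left side of (17) equals $\int q^{-1}\int_{\mathcal A}\varphi_s^2\,dP(s)\,dy$, and the inner integral is at most $q\sup_{s\in\mathcal A}\varphi_s$. ∎

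We use the following form of the Hájek–Le Cam theorem [22, Theorem 3.11.5]. Suppose that experiments $(\mathbb P_{n,t})_{t\in\mathbb R}$ and real parameters $\kappa_n(t)$ satisfy, for each $t$,

$$\log\frac{d\mathbb P_{n,t}}{d\mathbb P_{n,0}}=tG_n-\frac{t^2}2+o_{\mathbb P}(1),\qquad r_n\big(\kappa_n(t)-\kappa_n(0)\big)\to t,$$

where the expansion holds under $\mathbb P_{n,0}$ and $G_n\Rightarrow\mathcal N(0,1)$. Then all estimators $\hat\kappa_n$ obey

$$\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}r_n\mathbb E_{n,t}|\hat\kappa_n-\kappa_n(t)|\ge\sqrt{2/\pi}.$$

**Lemma 2 (Gaussian Approximation)** *Let $\mathcal F=\mathcal F_d$, with $d,\sigma$ possibly depending on $n$, or let $\mathcal F=\mathcal M_{p,d}$, with $p,d,\sigma$ fixed. Suppose that $v(\mathcal F)<\infty$ and*

$$1+\sup_{P\in\mathcal F}\|f_P(S)\|_3=O\big(v(\mathcal F)\big).\tag{18}$$

*Then, with $u_n=\sqrt{2/(\pi n)}\,v(\mathcal F)$,*

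$$\sup_{P\in\mathcal F}\mathbb E|W_n|\le(1+o(1))u_n,\qquad\mathcal R_n^\star(\mathcal F)\ge(1-o(1))u_n.$$

*Proof:* Take any sequence $P=P_n\in\mathcal F$. Whenever $v(P)\le v(\mathcal F)/2$, we have $\mathbb E|W_n|\le v(P)/\sqrt n\le u_n$. Along the remaining indices, (18) and Lyapunov's theorem give $\sqrt nW_n/v(P)\Rightarrow\mathcal N(0,1)$. These variables have unit variance, so their first absolute moments converge to $\sqrt{2/\pi}$. This proves the first claim.

For the second, fix $\epsilon\in(0,\frac12)$ and choose $P=P_n\in\mathcal F$ with $v(P)>(1-\epsilon)v(\mathcal F)$.

For $\mathcal M_{p,d}$ we take $P$ fixed and satisfying the moment constraint strictly. To see that this is possible, let $P^\theta=(1-\theta)P+\theta\delta_0$ with $\theta\downarrow0$. Since $q/2\le P^\theta*\varphi\le\varphi(0)$, dominated convergence gives $f_{P^\theta}\to f_P$ almost everywhere under $P$. Also,

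$$2v(P^\theta)^2\ge(1-\theta)^2\iint\big(f_{P^\theta}(s)-f_{P^\theta}(s')\big)^2dP(s)\,dP(s').$$

Fatou's lemma yields $\liminf v(P^\theta)\ge v(P)$, so we may replace $P$ by $P^\theta$.

Let $X=(f_P-I(P))/v(P)$, and let $g$ be $X\mathbb 1_{\{|X|\le n^{1/4}\}}$ minus its mean. Then $|g|\le2n^{1/4}$, and $\|g-X\|_2\to0$ by (18). For fixed $t$ and large $n$, the distribution $dP_t=(1+tg/\sqrt n)\,dP$ belongs to $\mathcal F$. Expanding the logarithm shows that $(P_t^{\otimes n})$ has the required likelihood expansion, with $G_n=n^{-1/2}\sum_ig(S_i)$. By (14),

$$I(P_t)-I(P)=\frac{t\,v(P)}{\sqrt n}\,\mathbb E[Xg]-\mathsf D(P_t*\varphi\|q).$$

By data processing, the last term is at most $\chi^2(P_t\|P)=t^2\mathbb Eg^2/n$. Since $v(P)$ is bounded away from zero, the Hájek–Le Cam theorem applies with $r_n=\sqrt n/v(P)$. Letting $\epsilon\downarrow0$ finishes the proof. ∎

### B. The Worst-Case Variance

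Put $\mathsf C=d\mathsf C_\sigma$, $P^*=(P_1^*)^{\otimes d}$ and $q^*=P^**\varphi$. Then $I(P^*)=\mathsf C$, and $f_{P^*}\le\mathsf C$ on the cube. For $P\in\mathcal F_d$ and $s\in[-1,1]^d$,

$$f_P(s)=f_{P^*}(s)+\int\varphi_s\log\frac{q^*}q\le\mathsf C+\log\int\varphi_s\frac{q^*}q.$$

Exponentiating and integrating against $P$ gives an inequality known from the Blahut–Arimoto algorithm [23]:

$$\mathbb Ee^{f_P(S)-\mathsf C}\le1.\tag{19}$$

Since $t^k\le(k/e)^ke^t$ for $t\ge0$, it follows that $\|(f_P(S)-\mathsf C)_+\|_k\le k/e$. The variable $\min\{f_P(S),\mathsf C\}$ lies in $[0,\mathsf C]$, so its standard deviation is at most $\mathsf C/2$. Hence

$$v(P)\le\frac{\mathsf C}2+\frac2e,\qquad\|f_P(S)\|_3\le\mathsf C+\frac3e.$$

For the lower bound, let $P_\theta=(1-\theta)\delta_0+\theta P^*$. By (14), $\int f_{P_\theta}dP^*\ge\mathsf C$. Since $P_\theta*\varphi\ge(1-\theta)\varphi$, we also have $f_{P_\theta}(0)\le-\log(1-\theta)$. Therefore

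$$\Delta_\theta\triangleq\int f_{P_\theta}dP^*-f_{P_\theta}(0)\ge\mathsf C+\log(1-\theta).\tag{20}$$

The law of total variance gives $v(P_\theta)\ge\sqrt{\theta(1-\theta)}\,\Delta_\theta$. Taking $\theta=\frac12$ completes the proof of (7).

### C. Combining the Bounds

For $\mathcal A=[-1,1]^d$, the integral in (17) factorizes and equals $N_{d,\sigma}$. Jensen's inequality gives $\Phi(n)\le\log(1+N_{d,\sigma}/n)$, and (6) follows from (16).

Now let $\sigma\le\sigma_0$. By (5) and (20), there is $\theta_0\in(0,1)$, depending only on $\sigma_0$, with $\Delta_{\theta_0}\ge\mathsf C/2$. Thus $v(\mathcal F_d)\gtrsim\mathsf C\gtrsim1$, and (18) holds. Under the hypothesis of Part 2, $\Phi(n)=o(n^{-1/2})$ uniformly in $P$. Lemma 2 and (16) now give (8). ∎

For later use we record a lower bound valid for all $n$. Let $\theta_1=\theta_0-\theta_0(1-\theta_0)/\sqrt n$. By (14),

$$I(P_{\theta_0})-I(P_{\theta_1})\ge(\theta_0-\theta_1)\Delta_{\theta_0}\gtrsim\mathsf C/\sqrt n.$$

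Moreover, $\mathsf D(P_{\theta_1}^{\otimes n}\|P_{\theta_0}^{\otimes n})\le\frac{n(\theta_0-\theta_1)^2}{\theta_0(1-\theta_0)}\le\frac14$. Pinsker's inequality and Le Cam's two-point bound give

$$\mathcal R_n^\star(\mathcal F_d)\gtrsim d\mathsf C_\sigma/\sqrt n.\tag{21}$$

## IV. Proof of Theorem 2

In this section constants may depend on $d$, $\sigma$ and $\alpha$. Let $\mathcal Q_k=k+[0,1)^d$ and $w_k=P(\mathcal Q_k)$.

### A. Sufficiency

Let $N_0<\infty$ be the integral in (17) for a unit cube, so that $\mathbb E[L\,|\,S\in\mathcal Q_k]\le N_0/w_k$. The functions $\log(1+x)$ and $\log^2(e+x)$ are concave on $[0,\infty)$. Hence

$$\Phi(n)\le\sum_kw_k\log\Big(1+\frac{N_0}{nw_k}\Big),\qquad\mathbb Ef_P(S)^2\le\sum_kw_k\log^2\Big(e+\frac{N_0}{w_k}\Big).$$

Suppose that $w_{(j)}\le aj^{-\alpha}$ for all $j>j_0$. Then the second sum converges, so $v(P)<\infty$. Each summand of the first sum increases with $w_k$ and is at most $N_0/n$. Thus

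$$\Phi(n)\le\frac{j_0N_0}n+\int_0^\infty\frac a{x^\alpha}\log\Big(1+\frac{N_0x^\alpha}{an}\Big)dx\lesssim\frac{j_0}n+a^{1/\alpha}n^{1/\alpha-1}.\tag{22}$$

Together with (16), this proves sufficiency in Part 1.

If $w_{(j)}=o(j^{-2})$, we may take $\alpha=2$ and $a$ arbitrarily small, so $\sqrt nD_n\to0$ in $L^1$. The variables $\sqrt nW_n$ are uniformly integrable and converge in law to $\mathcal N(0,v(P)^2)$. Sufficiency in Part 2 follows from (15).

### B. Necessity

A light cube can be hidden under the Gaussian tail of a heavy one, and then adds little to the bias. We therefore first count cubes for which this cannot happen. Call $k$ *dominant* if $w_j\le w_ke^{\|j-k\|}$ for all $j\in\mathbb Z^d$. Let $M(x)$ be the number of $k$ with $w_k\ge1/x$, and let $M^*(x)$ count the dominant ones among them.

Let $k$ be dominant and $y\in\mathcal Q_k$. Summing the Gaussian tails over all cubes gives $q(y)\lesssim w_k$. On the other hand, $\mathbb E\varphi(y-S)^2\gtrsim w_k$. So there is $c_0>0$ such that

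$$\tau^2\triangleq\mathrm{Var}\,\varphi(y-S)\gtrsim w_k\qquad\text{whenever }w_k\le c_0.$$

Assume that $1/n\le w_k\le c_0$, and set $U=\hat q(y)-q(y)$. Then $\mathbb EU^2=\tau^2/n$ and

$$\mathbb EU^4\le\frac{3\tau^4}{n^2}+\frac{\varphi(0)^2\tau^2}{n^3}\lesssim\frac{\tau^4}{n^2}.$$

Hölder's inequality gives $(\mathbb E|U|)^2\ge(\mathbb EU^2)^3/\mathbb EU^4\gtrsim w_k/n$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big(\sqrt{\hat q(y)}-\sqrt{q(y)}\Big)^2\ge\frac{(\mathbb E|U|)^2}{4q(y)}\gtrsim\frac1n.$$

Now $D_n\ge\int(\sqrt{\hat q}-\sqrt q)^2$, and at most $1/c_0$ cubes have mass above $c_0$. Integrating over the dominant cubes therefore yields

$$M^*(n)\lesssim1+nB_n.\tag{23}$$

We next pass to all cubes. Given $k$, choose $j$ maximizing $w_je^{-\|j-k\|}$. The triangle inequality shows that $j$ is dominant, and $w_j\ge w_ke^{\|j-k\|}$. Since $k$ is determined by $j$ and $u=k-j$,

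$$M(x)\le\sum_{u\in\mathbb Z^d}M^*\big(xe^{-\|u\|}\big).\tag{24}$$

Suppose that the risk is $O(n^{1/\alpha-1})$. By (16) and (23), $x^{-1/\alpha}M^*(x)$ is bounded on $(0,\infty)$, because $M^*$ is nondecreasing and vanishes on $(0,1)$. As $\sum_ue^{-\|u\|/\alpha}<\infty$, (24) gives $M(x)=O(x^{1/\alpha})$. Since $j\le M(1/w_{(j)})$ whenever $w_{(j)}>0$, we conclude that $w_{(j)}=O(j^{-\alpha})$.

In Part 2, Wasserstein convergence forces the means to converge, so $\sqrt nB_n\to0$. Then $M^*(x)=o(\sqrt x)$ by (23). Dominated convergence in (24) gives $M(x)=o(\sqrt x)$, and hence $w_{(j)}=o(j^{-2})$. ∎

## V. Proof of Theorem 3

We repeatedly use that $\Phi$ and $\rho$ are nonincreasing, and that $\Phi(m/c)\le c\Phi(m)$ and $\rho(m/c)\le c\rho(m)$ for $c\ge1$.

### A. Upper Bound for the SP Estimator

**Lemma 3 (Moments of the Information Density)** *For $P\in\mathcal M_{p,d}$, $m>0$ and $k\in\{1,2,3\}$,*

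$$\mathbb E\log^k(1+L/m)\lesssim d^k\big(\rho(m)+\rho(m)^k\big).\tag{25}$$

*Proof:* For $r\ge1$ we have $(\|y\|-r\sqrt d)_+^2\ge\|y\|^2/(1+r^2)-d$. So for the centered ball of radius $r\sigma\sqrt d$, the integral in (17) is at most $(e(1+r^2))^{d/2}\le(3r)^d$. With $\sigma_1=\min\{\sigma,1\}$, two applications of Markov's inequality give

$$\mathbb P(L>x)\le(r\sigma_1)^{-p}+(3r)^d/x.$$

Put $\Lambda=(3/\sigma_1)^d$. For $x\ge\Lambda$, choose $r=\sigma_1^{-1}(x/\Lambda)^{1/(p+d)}$. This gives $\mathbb P(L>x)\le2(\Lambda/x)^\gamma$, which also holds trivially for $x<\Lambda$. Since $d\gamma\le p$, we obtain

$$\mathbb P(L>mx)\lesssim\omega(m)x^{-\gamma}.$$

If $\omega(m)\le1$, the left side of (25) is therefore at most a constant times

$$\omega(m)\int_0^\infty\frac{\log^{k-1}(1+x)}{x^\gamma(1+x)}dx\lesssim\omega(m)\Big(\frac1{1-\gamma}+\frac1{\gamma^k}\Big)\lesssim d^k\rho(m).$$

If $\omega(m)>1$, use $\log(1+L/m)\le\gamma^{-1}\log\omega(m)+\log(1+\sigma^dL)$, and apply the first case with $m=\sigma^{-d}$. ∎

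By (5), $1+\rho(1)\lesssim\mathsf C_\sigma$. Lemma 3 thus gives

$$\|f_P(S)\|_3\lesssim d\mathsf C_\sigma,\qquad\Phi(m)\lesssim d\rho(m).\tag{26}$$

With (16), this proves the upper bound in (12).

### B. Upper Bound for the ESP Estimator

The bias of the SP estimator is a positive mixture of exponentials in the sample size, which makes it possible to extrapolate.

**Lemma 4 (Representation of the Bias)** *If $I(P)<\infty$, there is a nonnegative measure $\mu$ on $[0,\infty)$ such that $B_m=\int e^{-mt}\mu(dt)$ for all integers $m\ge1$.*

*Proof:* Fix $y$. The variables $\xi_i=\varphi(y-S_i)/q(y)$ have mean one. Let $\bar\xi$ be the average of $\xi_1,\dots,\xi_m$, and let $\psi(u)=-\log\mathbb Ee^{-u\xi_1}\in[0,u]$. For $x>0$,

$$x\log x-x+1=\int_0^\infty\big(e^{-ux}-e^{-u}+u(x-1)e^{-u}\big)\frac{du}{u^2}.$$

Indeed, both sides have second derivative $1/x$ and vanish to first order at $x=1$. The integrand is nonnegative, so Tonelli's theorem and a rescaling of $u$ give

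$$\mathbb E[\bar\xi\log\bar\xi]=\frac1m\int_0^\infty\big(e^{-m\psi(u)}-e^{-mu}\big)\frac{du}{u^2}=\int_0^\infty\int_{\psi(u)}^ue^{-mt}\,dt\,\frac{du}{u^2}.$$

Integrating against $q(y)\,dy$ proves the lemma. ∎

The coefficients in (10) are large, so we also need the fluctuations of $D_m$ to be small whenever $\Phi(m)$ is small.

**Lemma 5 (Variance of the Remainder)** *With a universal constant,*

$$\mathrm{Var}\,D_m\lesssim\frac1m\,\mathbb E\big[\log(1+L/m)+\log^2(1+L/m)\big].$$

*Proof:* Let $r=\frac1m\sum_{i=2}^m\varphi_{S_i}$ and $D'=\int r\log(r/q)+1/m$. Then $D'$ does not depend on $S_1$, and

$$D_m-D'=\frac1m\int_0^1\!\!\int\varphi_{S_1}\log\frac{r+u\varphi_{S_1}/m}q\,dy\,du.$$

The Efron–Stein inequality [24] and symmetry give $\mathrm{Var}\,D_m\le m\,\mathbb E(D_m-D')^2$. By Jensen's inequality,

$$\mathrm{Var}\,D_m\le\frac1m\,\mathbb E\log^2(R+UL/m),$$

where $T=S_1+Z$, $L=\varphi(Z)/q(T)$, $R=r(T)/q(T)$, and $U$ is an independent uniform variable on $[0,1]$.

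Condition on $T=y$, and take $\xi_i$ and $\bar\xi$ as in Lemma 4. Then $R=\frac1m\sum_{i\ge2}\xi_i$. The variable $L$ is independent of $R$ and has the size-biased law of $\xi_1$. Define

$$\delta\triangleq\mathbb E\min\{1,L/m\}=\mathbb E\big[\xi_1\min\{1,\xi_1/m\}\big]\ge\mathbb E\frac{\xi_1^2}{\xi_1+m}\ge\frac1{2m},$$

where the last step is Jensen's inequality. The truncated sum $R'=\frac1m\sum_{i\ge2}\min\{\xi_i,m\}$ satisfies

$$\mathbb E(R-R')\le\delta,\qquad\mathrm{Var}\,R'\le\delta,\qquad0\le1-\mathbb ER'\le\min\{1,3\delta\}.$$

Hence $\mathbb E(R'-1)^2\le4\delta$ and $\mathbb P(R<\frac12)\le16\delta$. We have the pointwise bounds

$$\log_+(R+UL/m)\le|R'-1|+\sqrt{R-R'}+\log(1+L/m),$$

$$\log_-(R+UL/m)\le2|R'-1|+\mathbb 1_{\{R<1/2\}}\log(1/U)+\log_-(R+L/m).$$

For the last term, size-biasing, symmetry, and the inequality $x\log^2x\le(1-x)^2$ on $(0,1]$ give

$$\mathbb E\log_-^2(R+L/m)=\mathbb E[\bar\xi\log_-^2\bar\xi]\le\mathbb E(1-\bar\xi)_+^2\le4\delta.$$

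Thus every term other than $\log(1+L/m)$ has second moment $O(\delta)$. Since $\delta\le\mathbb E\log(1+L/m)/\log2$, averaging over $y$ finishes the proof. ∎

Because $\mathsf T_K'(1)=K^2$, we have $\sum_ja_j=1$. Each sample lies in the same number of windows, so (15) gives

$$\hat h_{\mathsf{ESP}}-h(q)=W_n-\sum_ja_j\bar D_{jm_0}.$$

Here $\bar D_k$ is an average of variables distributed as $D_k$. In particular, $\mathbb E\bar D_k=B_k$ and $\mathrm{Var}\,\bar D_k\le\mathrm{Var}\,D_k$.

*Mean of the remainder.* On $[0,1]$ we have $0\le1-\mathsf T_K(z)\le\min\{2,K^2(1-z)\}$. With $\beta=K^2/(1+K^2)$, this gives

$$0\le A(z)\le\frac{9z}{(1+K^2(1-z))^2}=9\sum_{k\ge1}b_kz^k,\qquad b_k=(1-\beta)^2k\beta^{k-1}.$$

The weights satisfy $\sum_kb_k=1$ and $\sum_kb_k/k\le K^{-2}$. By Lemma 4 and (16),

$$0\le\sum_ja_jB_{jm_0}=\int A(e^{-m_0t})\,\mu(dt)\le9\sum_kb_k\Phi(km_0)\le18\,\Phi(K^2m_0),$$

where the last step uses $\Phi(km_0)\le(1+K^2/k)\Phi(K^2m_0)$. Put $\rho_*=\rho(n\log n)$. Since $K^2m_0\ge(n\log n)/80$, (26) shows that the mean is $O(d\rho_*)$.

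*Fluctuations of the remainder.* By the three-term recurrence, the absolute values of the coefficients of $\mathsf T_K$ sum to at most $3^{K-1}$. Each of the $K$ coefficients of $(1-\mathsf T_K(z))/(1-z)$ is a partial sum of those of $1-\mathsf T_K$. Hence $\sum_j|a_j|\le9^K\le9n^{0.11}$.

For $k\ge m_0\gtrsim n/\log n$, we have $\rho(k)\lesssim\rho_*\log^2n$. By Lemmas 3 and 5, the standard deviation of $\sum_ja_j\bar D_{jm_0}$ is at most a constant times

$$d\,n^{-0.39}(\log n)^{5/2}\big(\sqrt{\rho_*}+\rho_*\big)\lesssim d\,n^{-3/8}\big(\sqrt{\rho_*}+\rho_*\big)\lesssim d\rho_*+d\,n^{-3/4}.$$

Altogether,

$$\mathbb E|\hat h_{\mathsf{ESP}}-h(q)|\le\mathbb E|W_n|+O\big(d\rho(n\log n)+d\,n^{-3/4}\big).\tag{27}$$

With (26), this proves the upper bound in (11).

Now fix $d$, $\sigma$ and $p\ge d$. Then $\gamma\ge\frac12$, so the last term of (27) is $o(n^{-1/2})$. Condition (18) follows from (26) and $v(\mathcal M_{p,d})\ge v(\mathcal F_d)>0$. Lemma 2 then proves (13). If $p>d$, then also $\rho(n)=o(n^{-1/2})$, so the SP estimator attains the same constant by (16).

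### C. Lower Bounds

We need a lower bound for discrete entropy estimation with very few samples. Its proof follows the moment-matching method of Wu and Yang [11], with explicit priors.

**Lemma 6 (Undersampled Discrete Entropy)** *There are universal $c,C>0$ with the following property. If $m\ge C$ and $k\ge Cm\log m$, then for every possibly randomized estimator $\hat H$ based on $m$ i.i.d. samples, some distribution $G$ on $k$ points satisfies*

$$\mathbb P\Big(|\hat H-H(G)|\ge c\log\frac k{m\log m}\Big)\ge\frac13.$$

*Proof:* Set $\ell=\lceil2\log m\rceil$, $a=2m/k$, $b=1/(40\ell)$, and $x_j=b(1+j^2)$ for $0\le j\le\ell$. For large $C$, we have $a\le b/2$ and $\log(b/a)\ge\frac12\log\frac k{m\log m}$.

*Matching moments.* By Lagrange interpolation, the signed measure

$$\tau=\delta_a-\sum_{j=0}^\ell c_j\delta_{x_j},\qquad c_j=\prod_{i\ne j}\frac{x_i-a}{x_i-x_j},$$

annihilates all polynomials of degree at most $\ell$. We have

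$$\prod_{i\ne j}|i^2-j^2|\ge\tfrac12(\ell-j)!\,(\ell+j)!\ge\tfrac12(\ell!)^2,\qquad\prod_{i\ge1}(1+i^{-2})<4.$$

Hence $|c_j|\le8/(1+j^2)$. So $\tau=\kappa(\nu_0-\nu_1)$ with $0<\kappa\le9$, where $\nu_0,\nu_1$ are probability measures on $[a,x_\ell]$ whose first $\ell$ moments agree.

The interpolation error for the function $1/(x+t)$ is

$$\int\frac{\tau(dx)}{x+t}=\frac1{a+t}\prod_{j=0}^\ell\frac{x_j-a}{x_j+t}>0,\qquad t\ge0.$$

For $t\le b$, the product is at least $c_*\triangleq\prod_{j\ge0}\frac{j^2+1/2}{j^2+2}>0$. Let $e_i=\int\log(b/x)\,\nu_i(dx)$. Since $\log(b/x)=\int_0^\infty\big(\frac1{x+t}-\frac1{b+t}\big)dt$, we get

$$e_0-e_1\ge\frac{c_*}9\log\frac ba.\tag{28}$$

*Priors.* Under hypothesis $i\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_k$ independently from $(a/x)\nu_i(dx)$, with the remaining mass placed at zero. Each $\lambda_l$ has mean $a$, and its first $\ell+1$ moments do not depend on $i$. Let $\Sigma=\sum_l\lambda_l$ and $G=(\lambda_l/\Sigma)_l$, with $G$ arbitrary if $\Sigma=0$. When $\Sigma>0$,

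$$H(G)=\log\frac\Sigma b+e_i+\frac Y\Sigma,\qquad Y=\sum_l\lambda_l\Big(\log\frac b{\lambda_l}-e_i\Big).$$

Here $\mathbb E\Sigma=2m$, $\mathbb EY=0$, $\mathrm{Var}\,\Sigma\le2mx_\ell$ and $\mathrm{Var}\,Y\le2mx_\ell\log^2(x_\ell/a)$. Also $x_\ell\le\ell/20$ and $\log(x_\ell/a)\lesssim\ell\log(b/a)$. By Chebyshev's inequality, as $m\to\infty$ and uniformly in $k$,

$$\frac\Sigma{2m}=1+o_{\mathbb P}(1),\qquad H(G)=\log\frac{2m}b+e_i+o_{\mathbb P}\Big(\log\frac ba\Big).\tag{29}$$

*Indistinguishability.* Observe independent Poisson counts with means $\lambda_l$. Expand $e^{-\lambda}$ in the Poisson probabilities and cancel the matching moments. The total variation between the two laws of one count is then at most

$$\frac12\sum_{t\ge\ell+2}\frac{2^t\,a\,x_\ell^{t-1}}{t!}\le a\sum_{s>\ell}\Big(\frac{2ex_\ell}s\Big)^s\le ae^{-\ell}.$$

For all $k$ counts together, it is at most $kae^{-\ell}\le2/m$.

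By (29), the total count is at least $m$ with probability $1-o(1)$. On this event, listing the observed symbols in random order and keeping the first $m$ gives $m$ i.i.d. samples from $G$. Suppose that $\hat H$ had error below $(e_0-e_1)/4$ with probability above $2/3$ for every $G$. By (28) and (29), it would yield a test whose two error probabilities sum to at most $2/3+o(1)$. This sum is at least $1-2/m$, a contradiction for large $m$. ∎

We now embed the discrete problem in $\mathcal M_{p,d}$. A reduction of this kind, using channel codes inside the cube, appears in [3]. Here we place a small mass on a distant grid.

Let $\bar n=n\log n$ for (11) and $\bar n=n$ for (12), and write $\omega=\omega(\bar n)$. By (21), it remains to prove a lower bound of order $d\rho(\bar n)$. Since $\rho(\bar n)\le\rho(1)\lesssim\mathsf C_\sigma$, (21) already gives this for bounded $n$. We may thus assume $n\ge n_0(p,\sigma_0)$.

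Let $C_0\ge\max\{e,\sigma_0\}$ be a large constant, depending only on $p$ and $\sigma_0$. Set

$$J=\big\lceil C_0\sigma^{-1}\max\{1,\omega^{-1/p}\}\big\rceil,\qquad k=J^d,\qquad\theta=(2\sigma J)^{-p},\qquad\Gamma=\log\frac k{\bar n\theta}.$$

Then $(4C_0)^{-p}\min\{1,\omega\}\le\theta\le1$ and $k/(\bar n\theta)=2^p(\sigma J\omega^{1/p})^{p+d}$. Consequently,

$$\Gamma\ge d\log\big(C_0\max\{1,\omega^{1/p}\}\big),\qquad\theta\Gamma\gtrsim d\rho(\bar n).\tag{30}$$

Since $\omega\gtrsim(n\log n)^{-p/(p+1)}$, we also have $n\theta\to\infty$ uniformly in $d$ and $\sigma\le\sigma_0$.

For a distribution $G$ on the grid $\sigma\{J+1,\dots,2J\}^d$, let $P_G=(1-\theta)\delta_0+\theta G$. The choice of $\theta$ ensures that $P_G\in\mathcal M_{p,d}$. We claim that

$$0\le H_b(\theta)+\theta H(G)-I(P_G)=H(S|T)\le C_1\theta d,\tag{31}$$

where $C_1=C_1(p,\sigma_0)$ does not depend on $C_0$.

To prove this, let $V=\mathbb 1_{\{S\ne0\}}$. Comparing the first coordinate of $T$ with $\sigma J/2$ recovers $V$ with error probability at most $e^{-J^2/8}$. Fano's inequality and $H_b(x)\le2\sqrt x$ give

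$$H(V|T)\le2e^{-J^2/16}\lesssim(2\sigma_0J)^{-p}\le\theta.$$

Moreover, $S$ is determined by $T$ and the nearest-integer rounding of $Z/\sigma$. That rounding is independent of $V$, and its entropy is a universal multiple of $d$. Hence $H(S|T,V)=\theta H(S|T,V=1)\lesssim\theta d$, which proves (31).

*The SP estimator.* Let $G$ be uniform, and let $n_1\sim\mathrm{Bin}(n,\theta)$ be the number of nonzero samples. Then

$$\mathbb EI(\hat P_{S^n})\le\mathbb EH(\hat P_{S^n})\le\mathbb E\Big[H_b\Big(\frac{n_1}n\Big)+\frac{n_1}n\log n_1\Big]\le H_b(\theta)+\theta\log(1+n\theta).$$

Since $n\theta\ge1$, (31) gives $B_n\ge\theta(\Gamma-\log2-C_1d)$. For large $C_0$ this is at least $\theta\Gamma/2$. By (16) and (30), the lower bound in (12) follows.

*Arbitrary estimators.* Let $m=\lceil10n\theta\rceil$. For large $n$ we have $m\log m\le22\bar n\theta$, so Lemma 6 applies once $C_0$ and $n_0$ are large.

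Given $m$ samples from $G$, we simulate $n$ samples from $P_G$ by tossing $n$ coins of bias $\theta$. By Markov's inequality, we run out of samples with probability at most $1/10$. Any estimator $\hat h$ thus defines an estimator

$$\hat H=\frac{\hat h-h(\varphi)-H_b(\theta)}\theta$$

of $H(G)$. By Lemma 6 and (31), there is a $G$ such that, with probability at least $\frac13-\frac1{10}$,

$$|\hat h-h(P_G*\varphi)|\ge\theta\big(c(\Gamma-\log22)-C_1d\big)\ge\frac c2\,\theta\Gamma,$$

provided $C_0$ is large. By (30), this proves the lower bound in (11) and completes the proof of Theorem 3. ∎
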